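\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\GMM}{\mathrm{GMM}(\mu^*,\pi)}
\newcommand{\pmin}{\pi_{\min}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}

\title{The Critical Initialization Radius and Optimal Sample Complexity\\
of EM for Gaussian Mixture Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study EM and gradient EM for a mixture of $K$ Gaussians in $\R^d$ with known
weights $\pi_i$ and identity covariance. Let $R_i$ be the distance from the $i$-th
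center to its nearest neighbor. Our first result is that both population algorithms
converge linearly whenever each initial center has error at most
$R_i/2-\sqrt{2\log(1/\pmin)}-5/2$. For EM this is sharp, including the leading
constant: the worst-case margin that must be subtracted from $R_i/2$ is
$\sqrt{2\log(1/\pmin)}+o(1)$ as $\pmin\to0$. In particular, we disprove a conjecture
of Segol and Nadler that no margin is needed. It fails even for equal weights.
Our second result concerns finite samples. From a fixed initial point with a margin
of the same order, and with $n\gtrsim(d+\log K)/\pmin$ samples, both algorithms
estimate the $i$-th center with error $O(\sqrt{(d+\log K)/(n\pi_i)})$. This is the
rate for labeled data. It holds without sample splitting, without factors of $\log n$,
and with no dependence on the maximal separation.
\end{abstract}

\section{INTRODUCTION}

The EM algorithm \cite{DLR} is the standard tool for fitting a Gaussian mixture model
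(GMM). This paper concerns mixtures of $K\ge2$ components with density
\begin{equation}\label{eq:gmm}
f_X(x)=\sum_{i=1}^K\pi_i(2\pi)^{-d/2}e^{-\|x-\mu_i^*\|^2/2},\qquad x\in\R^d,
\end{equation}
where the weights $\pi_i>0$ are known and the centers $\mu_i^*$ are to be estimated.
Write $\pmin,\pi_{\max}$ for the extreme weights, $R_{\min},R_{\max}$ for the extreme
distances between centers, and $R_i$ for the distance from $\mu_i^*$ to the nearest
other center.

For $K\ge3$, even the population likelihood can have bad local maxima \cite{Jin}.
This leads to two questions: (i) how far from the truth may EM be started, and
(ii) how many samples does it then need? Segol and Nadler \cite{SN} proved convergence
when each initial error is at most $\lambda R_i$, for any $\lambda<1/2$, under a
separation requirement that diverges as $\lambda\to1/2$. They conjectured that
$R_{\min}\ge C\sqrt{\log(K/\pmin)}$, with a universal $C$, suffices for all initial
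errors smaller than $R_i/2$.

Our first contribution answers (i). The right description of the initialization region
turns out to be additive. Theorems \ref{thm:pop} and \ref{thm:popgrad} show that
population EM and gradient EM converge linearly if
\[
\|\mu_i-\mu_i^*\|\le \frac{R_i}2-\sqrt{2\log\frac1{\pmin}}-\frac52\qquad\text{for all } i,
\]
with no further assumption on the separation. Theorem \ref{thm:lower} shows that for EM
the term $\sqrt{2\log(1/\pmin)}$ is necessary, up to an additive $o(1)$, even for
arbitrarily well separated mixtures. Hence the conjecture is false. It fails for four
components in the plane, and also for equally weighted mixtures.

Our second contribution answers (ii). Theorems \ref{thm:sample} and
\ref{thm:samplegrad} show that the usual algorithms, which reuse one sample in all
iterations, are as accurate up to a constant as the class averages of a labeled sample.
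For equal weights and separation of order $\sqrt{\log K}$, the sample size
$\tilde\Omega(K^3d)$ and error $\tilde O(\sqrt{K^3d/n})$ of \cite{SN} become
$\Omega(K(d+\log K))$ and $O(\sqrt{K(d+\log K)/n})$. The quantity $R_{\max}$
disappears from both. This sample size is for an initial point that does not depend on
the data. For EM, at most $K$ times as many samples give the same statistical error
from all initial points simultaneously.

\subsection{Previous work}

Regev and Vijayaraghavan \cite{RV} showed that separation of order $\sqrt{\log K}$ is
the threshold for learning a GMM from polynomially many samples. Balakrishnan,
Wainwright and Yu \cite{BWY} introduced a framework for the local analysis of EM, and
\cite{XHM,DTZ} described its global behavior for two balanced components. For general
$K$, local convergence was proved in \cite{YYS,ZLS} under separation
$\tilde\Omega(\sqrt{\min(d,K)})$.

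Three papers reach logarithmic separation and are the closest to ours. Kwon and
Caramanis \cite{KC} allow unknown weights and variances, and obtain nearly optimal
sample complexity when each iteration uses fresh data. Segol and Nadler \cite{SN} work
with model \eqref{eq:gmm} and have the largest initialization region among the three.
Bing, Kong and Li \cite{BKL} allow unknown weights and an unknown common covariance,
and obtain the minimax rate up to a logarithm without sample splitting. We compare with
these works in Section \ref{sec:main}. Our improvements are for model \eqref{eq:gmm};
we do not treat the additional unknown parameters of \cite{KC,BKL}.

Global convergence has recently been studied for algorithms that also fit the weights.
See \cite{ZXFD,ZZXFD} for over-parameterized gradient EM, and \cite{BB} for population
EM in one dimension. Those algorithms differ from the ones considered here.

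\section{PROBLEM SETUP AND NOTATIONS}

\subsection{Notations}

The law \eqref{eq:gmm} is denoted by $\GMM$, and $\E_i$ is expectation under
$X\sim\mathcal N(\mu_i^*,I_d)$. Throughout, $Z\sim\mathcal N(0,I_d)$,
$g\sim\mathcal N(0,1)$, and $\Phi$ is the distribution function of $g$. Let
$R_{ij}=\|\mu_i^*-\mu_j^*\|$. For an estimate $\mu=(\mu_1,\dots,\mu_K)\in\R^{Kd}$ put
\[
\Delta_i=\|\mu_i-\mu_i^*\|,\qquad E(\mu)=\max_i\Delta_i,\qquad
h_{ij}=\tfrac12(R_{ij}-\Delta_i-\Delta_j)\quad(i\ne j).
\]
The region with \emph{margin} $m>0$ is
\[
\V_m=\{\mu\in\R^{Kd}:\ \Delta_i\le R_i/2-m\ \text{ for all } i\in[K]\}.
\]
It is nonempty exactly when $R_{\min}\ge2m$. Since $R_j\le R_{ij}$,
\begin{equation}\label{eq:gap}
h_{ij}\ge m+\tfrac14(R_{ij}-R_i)\ge m\qquad\text{for }\mu\in\V_m,\ i\neq j.
\end{equation}

\subsection{Population and Sample EM}

The E-step computes the weights
\[
w_i(x,\mu)=\frac{\pi_ie^{-\|x-\mu_i\|^2/2}}{\sum_j\pi_je^{-\|x-\mu_j\|^2/2}} .
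\]
With $X\sim\GMM$, the population EM update and the population gradient EM update with
step size $s$ are, respectively,
\[
\mu_i^+=\frac{\E[w_i(X,\mu)X]}{\E[w_i(X,\mu)]},\qquad\qquad
\mu_i^+=\mu_i+s\,\E[w_i(X,\mu)(X-\mu_i)].
\]
The sample versions use averages over $X_1,\dots,X_n$ in place of $\E$, with the same
sample at every step. In all cases $\mu^t$ is the $t$-th iterate started from $\mu^0$.

\section{LOCAL CONVERGENCE OF EM AND GRADIENT EM}\label{sec:main}

\subsection{Population EM}

\begin{theorem}\label{thm:pop}
Suppose that
\begin{equation}\label{eq:margin}
m\ge3\qquad\text{and}\qquad 20\,m^2e^{-m^2/2}\le\pmin .
\end{equation}
This holds for every $m\ge\sqrt{2\log(1/\pmin)}+5/2$. Then for every $\mu^0\in\V_m$,
the population EM iterates satisfy $E(\mu^t)\le2^{-t}E(\mu^0)$.
\end{theorem}

\begin{theorem}\label{thm:popgrad}
Suppose that \eqref{eq:margin} holds and $0<s\le1/\pi_{\max}$. Then for every
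$\mu^0\in\V_m$, the population gradient EM iterates satisfy
$E(\mu^t)\le(1-s\pmin/2)^tE(\mu^0)$.
\end{theorem}

The next theorem shows that a margin cannot be avoided. In these examples EM misses a
component altogether, so relabeling the estimates does not help.

\begin{theorem}\label{thm:lower}
Let $m>0$ and consider either of the following settings.
\begin{enumerate}
\item[(a)] $K=4$, $d=2$, $\pi=(p,p,\frac12-p,\frac12-p)$ with $p\le10^{-3}$, and
$\Phi(-m)\ge250p$.
\item[(b)] $K$ is even and sufficiently large, $d=K-2$, $\pi_i=1/K$ for all $i$, and
$m\le\frac13\sqrt{2\log K}-3$.
\end{enumerate}
Then for every sufficiently large $R$ there are centers with $R_i=R$ for all $i$, and a
point $\mu^0\in\V_m$, such that the population EM iterates satisfy
$\min_j\|\mu_j^t-\mu_1^*\|\ge0.49R$ for all $t\ge1$.
\end{theorem}

Here $K$ and $\pi$ stay fixed as $R\to\infty$, and every initial error is strictly
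below $R_i/2$. Thus each part disproves the conjecture in \cite[Section 3.1]{SN}.
Moreover, as $p\to0$, the thresholds given by \eqref{eq:margin} and by part (a) both
satisfy $m^2=2\log(1/p)+O(\log\log(1/p))$. This gives the following.

\begin{corollary}\label{cor:critical}
Let $m^*(p)$ be the infimum of all $m>0$ such that, for every mixture \eqref{eq:gmm}
with $\pmin\ge p$, population EM converges to $\mu^*$ from every point of $\V_m$. Then,
as $p\to0$,
\[
m^*(p)=\sqrt{2\log(1/p)}+O\Big(\frac{\log\log(1/p)}{\sqrt{\log(1/p)}}\Big).
\]
\end{corollary}

We now compare with earlier results. The main theorem of \cite{SN} has the conclusion
of Theorem \ref{thm:pop} on $\mathcal U_\lambda=\{\mu:\Delta_i\le\lambda R_i\ \forall i\}$,
provided that
\begin{equation}\label{eq:SN}
R_{\min}^2\ge\frac4{c(\lambda)}
\log\frac{32(K-1)\sqrt{14(1+\pi_{\max}/\pmin)}}{3\pmin c(\lambda)},\qquad
c(\lambda)=\frac18\Big(\frac{1-2\lambda}{1+2\lambda}\Big)^2 .
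\end{equation}
Since $\mathcal U_\lambda\subset\V_m$ for $m=(\frac12-\lambda)R_{\min}$, Theorem
\ref{thm:pop} replaces \eqref{eq:SN} by
\[
R_{\min}\ge\frac{\sqrt{8\log(1/\pmin)}+5}{1-2\lambda}.
\]
This is weaker for all values of the parameters, because \eqref{eq:SN} forces
$m^2\ge8\log((K-1)/\pmin)+48$. For equal weights, the coefficient of
$\sqrt{\log K}/(1-2\lambda)$ drops from $8(1+2\lambda)$ to $\sqrt8$. The gain is more
than a constant factor: the margin $(\frac12-\lambda)R_i$ required by \eqref{eq:SN}
grows without bound with $R_{\min}$ and with $R_i/R_{\min}$, whereas ours depends only
on $\pmin$.

In model \eqref{eq:gmm}, the EM theorem of \cite{KC} assumes $\Delta_i\le R_i/16$ and
$R_{\min}\ge64\sqrt{\log(K\pi_{\max}/\pmin)}$. The initial errors in \cite{BKL} are at
most $cR_{\min}$ with $c<(\sqrt2-1)/2$. Regarding the step size, \cite{SN} states the
range $s<1/\pmin$, but the proof there uses $s\pi_i<1$ for every $i$. Theorem
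\ref{thm:popgrad} covers all such $s$.

We make no claim that the margin is optimal for gradient EM. For EM with equal weights,
our upper and lower bounds on the margin differ asymptotically by a factor of three.

\subsection{Sample EM}

Let $X_1,\dots,X_n$ be i.i.d.\ from $\GMM$, let $\delta\in(0,1)$, and put
\[
D=d+\log(K/\delta),\qquad \sigma_i=\sqrt{\frac{D}{n\pi_i}} .
\]
In the next two theorems $C_0$ and $C_1$ are suitable universal constants.

\begin{theorem}\label{thm:sample}
Suppose that $R_{\min}\ge 2m$ and
\begin{equation}\label{eq:samplecond}
m^2\ge6\log\frac{C_0K}{\pmin},\qquad
n\ge\frac{C_0}{\pmin}\Big(\frac d{m^2}+\log\frac K\delta\Big).
\end{equation}
\begin{enumerate}
\item[(a)] Fix $\mu^0\in\V_m$. With probability at least $1-\delta$, the sample EM
iterates satisfy
\[
\|\mu_i^t-\mu_i^*\|\le2^{-t}E(\mu^0)+C_1\sigma_i\qquad\text{for all } t\ge0,\ i\in[K].
\]
\item[(b)] Suppose also that $n\ge C_0KD/(\pmin m^2)$. With probability at least
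$1-\delta$, simultaneously for all $\mu^0\in\V_m$,
\[
\|\mu_i^t-\mu_i^*\|\le2^{-t}\big(E(\mu^0)+m\big)+C_1\sigma_i
\qquad\text{for all } t\ge0,\ i\in[K].
\]
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:samplegrad}
Suppose that \eqref{eq:samplecond} holds. Fix $\mu^0\in\V_m$ and $0<s\le1/\pi_{\max}$,
and let $\gamma=1-\frac38s\pmin$. With probability at least $1-\delta$, the sample
gradient EM iterates satisfy
\[
\|\mu_i^t-\mu_i^*\|\le\gamma^tE(\mu^0)+C_1\sigma_i\qquad\text{for all } t\ge0,\ i\in[K].
\]
\end{theorem}

Only about $n\pi_i$ observations come from component $i$, so an error of order
$\sqrt{d/(n\pi_i)}$ is unavoidable even with labels. Since $K\le1/\pmin$, the margin in
\eqref{eq:samplecond} has the same order as in Corollary \ref{cor:critical}, although
its constant is larger. It is implied by \eqref{eq:SN} once $K/\pmin$ exceeds a
universal constant.

For EM, the error bound of \cite{SN} is
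$\tilde O\big((1-2\lambda)^{-1}\pi_i^{-1}\sqrt{Kd/n}\big)$. Ours is smaller by a factor
$\sqrt{K/\pi_i}$, up to logarithms, and does not involve $\lambda$, $\log n$ or
$R_{\max}$. For gradient EM we also remove a factor that grows linearly with $R_i$.
To reach accuracy $\epsilon$, \cite{KC} uses order
$d\log^2(K^2T/\delta)/(\pmin\epsilon^2)$ fresh samples in each of $T$ iterations, and
leaves the removal of sample splitting as a question. By Theorem \ref{thm:sample}(a),
in model \eqref{eq:gmm} a single sample of size $O(D/(\pmin\epsilon^2))$ suffices for
every $\epsilon\le1$.

The error bound of \cite{BKL} is of order $\sqrt{d\log n/(n\pmin)}$. In their general
model it requires either $n\pmin\gtrsim dK^{3/2}R_{\max}^2\log^2n$, or
$R_{\min}^2\gtrsim\log n$ together with $n=\tilde\Omega(K^2d)$. Their condition on
$R_{\max}$ is milder when the covariance is known. Our bounds have no factor $\log n$,
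adapt to the weight of each component, and impose no condition on $R_{\max}$. They do
not require the separation to grow with $n$.

\section{PROOF FOR THE POPULATION EM}\label{sec:pop}

We first bound the weight that one component gives to a wrong center. As in
\cite[Proposition 4.1]{SN}, we compare two centers at a time, which makes the problem
one dimensional. We keep the distance to their bisector as a single quantity, and this
gives the sharp exponent. The two lemmas below are proved in Appendix \ref{app:pop}.

\begin{lemma}\label{lem:bisector}
Let $j\ne k$, $h>0$, and let $z\in\R^d$ satisfy $\|z-\mu_j\|-\|z-\mu_k\|\ge2h$. Put
$A=\|\mu_j-\mu_k\|$ and $u_{jk}=(\mu_j-\mu_k)/A$. Then for all $\zeta\in\R^d$,
\begin{equation}\label{eq:pointwise}
w_j(z+\zeta,\mu)\le\frac{\pi_j}{\pi_k}\,e^{A(\ip{\zeta}{u_{jk}}-h)} .
\end{equation}
Moreover, $\E[w_j(z+Z,\mu)]\le\max(1,\pi_j/\pi_k)\,e^{-h^2/2}$.
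\end{lemma}

The first part of the next lemma is the standard Gaussian level-one inequality.

\begin{lemma}\label{lem:smooth}
Let $f:\R^d\to[0,1]$ and $P=\E f(Z)>0$. Then $\|\E[f(Z)Z]\|\le P\sqrt{2\log(1/P)}$.
If $P\le be^{-h^2/2}$ with $b\ge1$ and $h\ge2$, then
\[
\|\E[f(Z)Z]\|\le bhe^{-h^2/2},\qquad
\|\E[f(Z)(ZZ^\top-I_d)]\|_{op}\le bh^2e^{-h^2/2}.
\]
\end{lemma}

To obtain a contraction, we hold the weights $w_i(\cdot,\mu)$ fixed and move the
centers of the data distribution from $\mu$ to $\mu^*$. Differentiation in the true
parameter was used for two components in \cite{DTZ}. For general $K$ it lets us treat
each pair of components separately, with no loss in $K$ or $d$.

\begin{proposition}\label{prop:pop}
Let $h\ge2$, $\mu\in\V_h$ and $\omega=e^{-h^2/2}/\pmin$. Then for every $i$,
\[
|\E[w_i(X,\mu)]-\pi_i|\le\omega\pi_i,\qquad
\|\E[w_i(X,\mu)(X-\mu_i^*)]\|\le\omega\pi_i\min\{4(h^2+1)E(\mu),\,2R_i\}.
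\]
\end{proposition}

\begin{proof}
Let $p_j(z)=\E[w_j(z+Z,\mu)]$. Then $\sum_jp_j=1$, and differentiating the Gaussian
density gives $\nabla p_j(z)=\E[w_j(z+Z,\mu)Z]$ and
$\nabla^2p_j(z)=\E[w_j(z+Z,\mu)(ZZ^\top-I_d)]$. For $j\neq k$ put
$\beta_{jk}=\max(\pi_j,\pi_k)e^{-h_{jk}^2/2}$.

If $z$ lies on the segment $[\mu_k^*,\mu_k]$ at distance $x$ from $\mu_k^*$, then
$\|z-\mu_k\|=\Delta_k-x$ and $\|z-\mu_j\|\ge R_{jk}-\Delta_j-x$. So Lemmas
\ref{lem:bisector} and \ref{lem:smooth} apply with $h_{jk}$. On this whole segment,
\begin{equation}\label{eq:segment}
\pi_kp_j\le\beta_{jk},\qquad \pi_k\|\nabla p_j\|\le h_{jk}\beta_{jk},\qquad
\pi_k\|\nabla^2p_j\|_{op}\le h_{jk}^2\beta_{jk}.
\end{equation}
Also, $\max(\pi_i,\pi_k)\le\pi_i\pi_k/\pmin$, and so
\begin{equation}\label{eq:sumweights}
\sum_{k\ne i}\max(\pi_i,\pi_k)\,e^{-h^2/2}\le\omega\pi_i .
\end{equation}
The first claim now follows from
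$\E[w_i(X,\mu)]-\pi_i=\sum_{k\ne i}\{\pi_kp_i(\mu_k^*)-\pi_ip_k(\mu_i^*)\}$, in which
each summand is a difference of two numbers in $[0,\beta_{ik}]$.

For $\nu\in\R^{Kd}$, let $F(\nu)$ be the expectation of $w_i(X,\mu)(X-\nu_i)$ under
$X\sim\mathrm{GMM}(\nu,\pi)$. We must bound $F(\mu^*)$. Using
$\nabla p_i=-\sum_{k\ne i}\nabla p_k$, we have $F=\sum_{k\ne i}F_k$, where
\[
F_k(\nu)=\pi_kp_i(\nu_k)(\nu_k-\nu_i)+\pi_k\nabla p_i(\nu_k)-\pi_i\nabla p_k(\nu_i).
\]
By \eqref{eq:segment},
$\|F_k(\mu^*)\|\le(R_{ik}+2h_{ik})\beta_{ik}\le2R_{ik}\beta_{ik}$. By \eqref{eq:gap}
and $R_i\ge2h$,
\[
\frac{R_{ik}}{R_i}\le1+\frac{2(h_{ik}-h)}h\le e^{h(h_{ik}-h)}\le e^{(h_{ik}^2-h^2)/2}.
\]
Together with \eqref{eq:sumweights}, this gives $\|F(\mu^*)\|\le2R_i\omega\pi_i$.

Finally, $F(\mu)=0$, because $w_i(\cdot,\mu)$ times the density of
$\mathrm{GMM}(\mu,\pi)$ equals $\pi_i$ times the density of $\mathcal N(\mu_i,I_d)$.
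Write $E=E(\mu)$. By \eqref{eq:segment},
$\pi_k|p_i(\mu_k^*)-p_i(\mu_k)|\le\beta_{ik}\min(1,h_{ik}E)$. Since
$R_{ik}\le2h_{ik}+2E$,
\begin{align*}
\|F_k(\mu^*)-F_k(\mu)\|
&\le\pi_k|p_i(\mu_k^*)-p_i(\mu_k)|R_{ik}+2E\pi_kp_i(\mu_k)+2h_{ik}^2\beta_{ik}E\\
&\le4(h_{ik}^2+1)\beta_{ik}E .
\end{align*}
The function $(x^2+1)e^{-x^2/2}$ decreases for $x\ge1$, and $h_{ik}\ge h$. Summing over
$k$ and using \eqref{eq:sumweights} yields $\|F(\mu^*)\|\le4(h^2+1)\omega\pi_iE$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:pop}]
Let $h=\sqrt{m^2-1}$, so that $\V_m\subset\V_h$. By \eqref{eq:margin},
$\omega\le\sqrt e/(20m^2)\le1/(10m^2)$, and hence $\omega/(1-\omega)\le1/(8m^2)$. For
$\mu\in\V_h$, Proposition \ref{prop:pop} therefore gives
\[
\|\mu_i^+-\mu_i^*\|\le\min\Big\{\frac{E(\mu)}2,\ \frac{R_i}{4m^2}\Big\}.
\]
As $\V_m$ is nonempty, $R_i\ge2m$, and so
\begin{equation}\label{eq:room}
\frac{R_i}2-\frac{R_i}{4m^2}\ge m-\frac1{2m}\ge h .
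\end{equation}
Thus $\mu^+\in\V_h$, and the error bound follows by induction.

It remains to check the sufficient condition for \eqref{eq:margin}. Let
$x=\sqrt{2\log(1/\pmin)}$, which exceeds $1.17$. At $m=x+5/2$ we have
$20m^2e^{-m^2/2}/\pmin=20(x+\frac52)^2e^{-5x/2-25/8}$. This is decreasing in $x$ and is
less than $1$ at $x=1.17$. Larger $m$ only decrease $m^2e^{-m^2/2}$.
\end{proof}

\section{PROOF FOR THE SAMPLE EM}\label{sec:sample}

The proofs in \cite{ZLS,SN} compare the sample and population updates uniformly over a
set of dimension $Kd$, which costs a factor $K$. We instead confine the iterates to a
smaller convex set around the labeled class averages, and control that set by a bound
over single directions in $\R^d$. Measuring misassignments with weights given by
squared distances is an idea from the analysis of Lloyd-type algorithms \cite{LZ,GZ},
and was applied to EM in \cite{BKL}. We also follow \cite{BKL} in combining a Lipschitz
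bound for the sample update with its fluctuation at $\mu^*$.

In this section we assume \eqref{eq:samplecond} and fix $\mu^0\in\V_m$. The letter $C$
denotes universal constants that do not depend on $C_0$, and $C_0$ is taken sufficiently
large. Put
\[
N=n\pmin,\quad\sigma=\sqrt{D/N},\quad\rho=Ke^{-m^2/4},\quad\Lambda=n\rho+D,\quad
r=\tfrac34m,\quad\eps=10^{-3}.
\]
From \eqref{eq:samplecond} and $K\pmin\le1$ we obtain
\begin{equation}\label{eq:small}
Kn\rho\le N/C_0,\qquad\sigma\le m/\sqrt{C_0},\qquad\Lambda/m^2\le2N/C_0 .
\end{equation}

Let $y_\ell$ be the label of $X_\ell$. Let $n_i$ and $\bar\mu_i$ be the size and the
average of class $i$, and let $\zeta_\ell=X_\ell-\bar\mu_{y_\ell}$ be the residuals.
For a given $\mu$, write $w_{\ell i}=w_i(X_\ell,\mu)$ and
\[
a_{\ell i}=w_{\ell i}-\mathbf 1\{y_\ell=i\},\qquad
\alpha_i=\sum_\ell|a_{\ell i}|,\qquad
G_i(\mu)=\sum_\ell a_{\ell i}(X_\ell-\mu_i),
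\]
and $G=(G_1,\dots,G_K)$. Let $W_i=\mathrm{span}\{\mu_i^*,\mu_i^0,\bar\mu_i\}$, and let
$P_{jk}$ be the orthogonal projection onto $W_j+W_k$, a space of dimension at most six.
For unit vectors $u$, set
\[
T_\ell(u)=\big(|\ip{\zeta_\ell}u|-r\big)_+,\qquad
U_\ell=\Big(\max_j\|P_{jy_\ell}\zeta_\ell\|-r\Big)_+ .
\]
All of the randomness is handled by the following lemma. It and the next two lemmas are
proved in Appendix \ref{app:sample}.

\begin{lemma}\label{lem:event}
There is a universal $c_1\ge1$ such that, with probability at least $1-\delta$:
\begin{enumerate}
\item[(i)] $|n_i-n\pi_i|\le n\pi_i/2$ and
$\|\bar\mu_i-\mu_i^*\|\le c_1\sigma_i\le\eps m$ for all $i$;
\item[(ii)] $\sum_\ell U_\ell^2\le C\Lambda$ and
$\sup_{\|u\|=1}\sum_\ell T_\ell(u)^2\le C\Lambda$;
\item[(iii)] $\|G_i(\mu^*)\|\le C\sqrt{\Lambda D}$ for all $i$.
\end{enumerate}
\end{lemma}

From now on we work on this event. Define
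$\|\xi\|_R=(\sum_i\|\xi_i\|^2/R_i^2)^{1/2}$ and
\[
\mathcal B=\{b:\ b_i\in W_i,\ \|b_i\|\le R_i/2-(1-\eps)m\ \ \forall i\},\qquad
\mathcal C=\{\xi:\|\xi\|_R\le\eps\}.
\]
The iterates will stay in the convex set
\[
\mathcal S=\bar\mu+\mathrm{conv}(\mathcal B\cup\mathcal C).
\]
By (i), it contains $\mu^0$ and $\mu^*$. We measure the weight misassigned to or from
class $i$ by
\[
Q_i=\sum_{\ell:\,y_\ell\ne i}w_{\ell i}h_{iy_\ell}^2
+\sum_{\ell:\,y_\ell=i}\ \sum_{j\ne i}w_{\ell j}h_{ij}^2 .
\]

\begin{lemma}\label{lem:leak}
(a) Let $\mu=\bar\mu+\tau b+(1-\tau)\xi$, where $\tau\in[0,1]$, $b\in\mathcal B$, and
$\|\xi_i\|\le\eps R_i$ for all $i$. Then $\mu\in\V_{0.99m}$ and
$\sum_iQ_i\le C\Lambda(1+\|\xi\|_R^2)$.

(b) For every $\mu\in\V_m$ and every $i$, we have $Q_i\le CK\Lambda$.
\end{lemma}

\begin{lemma}\label{lem:drift}
Let $\mu\in\V_{0.99m}$ and $M_i=\min\{R_i,\,m+E(\mu)\}$. Then
$\|\mu_i-\bar\mu_i\|\le M_i$ and
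\begin{equation}\label{eq:drift}
\alpha_i\le\frac{CQ_i}{m^2},\qquad
\|G_i(\mu)\|\le C\,\frac{Q_i+\sqrt{Q_i\Lambda}}{m^2}\,M_i .
\end{equation}
If also $E(\mu)\le m$, then the Jacobian of $G$ satisfies
$\|\nabla G(\mu)\|_{op}\le C(\Lambda+\max_iQ_i)$.
\end{lemma}

Since $M_i\le R_i$, the bounds \eqref{eq:drift} imply
\begin{equation}\label{eq:total}
\|G(\mu)\|_R+\sum_i\alpha_i\le\frac C{m^2}\Big(\Lambda+\sum_iQ_i\Big).
\end{equation}

\begin{proposition}\label{prop:sample}
Let $\eta=10^{-4}$. For every $\mu\in\mathcal S$,
\[
\|G(\mu)\|_R+\sum_i\alpha_i\le\eta N,\qquad
\max_i\|G_i(\mu)\|\le\eta N\,(E(\mu)+\sigma).
\]
\end{proposition}

\begin{proof}
By Lemma \ref{lem:leak}(a), $\sum_iQ_i\le C\Lambda$ throughout $\mathcal S$. The first
claim follows from \eqref{eq:total} and \eqref{eq:small}. For the second, write
$E=E(\mu)$. By \eqref{eq:drift}, $\|G_i(\mu)\|\le C\Lambda(m+E)/m^2$. There are three
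cases.

If $E\ge m$, this bound is at most $C\Lambda E/m^2\le CNE/C_0$.

If $E<m$ and $n\rho\le D$, it is at most $CD/m=CN\sigma^2/m\le CN\sigma/\sqrt{C_0}$.

If $E<m$ and $n\rho>D$, then $\Lambda\le2N/(C_0K)$. The segment from $\mu^*$ to $\mu$
lies in $\mathcal S$, and all its points have error at most $m$. So
$\|\nabla G\|_{op}\le C\Lambda$ along it, by Lemma \ref{lem:drift}. Its length is at
most $\sqrt KE$, and Lemma \ref{lem:event}(iii) gives
\[
\|G_i(\mu)\|\le C\sqrt{\Lambda D}+C\Lambda\sqrt KE\le CN(\sigma+E)/\sqrt{C_0}.
\]
In each case the claim holds for large $C_0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sample}]
The residuals of each class sum to zero, so the sample EM update satisfies
\[
\mu_i^+-\bar\mu_i
=\frac{G_i(\mu)+(\sum_\ell a_{\ell i})(\mu_i-\bar\mu_i)}{n_i+\sum_\ell a_{\ell i}} .
\]
Hence, whenever $\alpha_i\le N/4$,
\begin{equation}\label{eq:emstep}
\|\mu_i^+-\bar\mu_i\|\le\frac4{n\pi_i}\big(\|G_i(\mu)\|+\alpha_i\|\mu_i-\bar\mu_i\|\big).
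\end{equation}

(a) Let $\mu\in\mathcal S$. Proposition \ref{prop:sample} and
$\|\mu_i-\bar\mu_i\|\le R_i$ give $\|\mu^+-\bar\mu\|_R\le4\eta\le\eps$. Thus
$\mu^+\in\mathcal S$, and all iterates lie in $\mathcal S$. Next use
$\|\mu_i-\bar\mu_i\|\le E(\mu)+c_1\sigma$ and $\pmin\sigma/\pi_i\le\sigma_i$ in
\eqref{eq:emstep}:
\[
\|\mu_i^+-\mu_i^*\|\le c_1\sigma_i+8\eta\frac{\pmin}{\pi_i}\big(E(\mu)+c_1\sigma\big)
\le(1+8\eta)c_1\sigma_i+8\eta\frac{\pmin}{\pi_i}E(\mu).
\]
Consequently, if $\Delta_j\le x+2c_1\sigma_j$ for all $j$, with $x\ge0$, then
\begin{equation}\label{eq:induct}
\|\mu_i^+-\mu_i^*\|\le8\eta x+(1+24\eta)c_1\sigma_i\le x/2+2c_1\sigma_i .
\end{equation}
Induction from $x=E(\mu^0)$ proves (a).

(b) Construct the event and the set $\mathcal S$ with $\mu^*$ in the role of the fixed
initial point. They then do not depend on the actual initial point $\mu^0\in\V_m$. The
extra assumption and \eqref{eq:small} give $K\Lambda/m^2\le2N/C_0$. By Lemma
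\ref{lem:leak}(b), Lemma \ref{lem:drift} and \eqref{eq:emstep},
\[
\|\mu_i^1-\bar\mu_i\|\le\eps\min\{R_i,\,m+E(\mu^0)\}\qquad\text{for all } i.
\]
So Lemma \ref{lem:leak}(a) applies to $\mu^1$ with $\tau=0$ and $\|\xi\|_R^2\le K$. It
gives $\sum_iQ_i\le CK\Lambda$ at $\mu^1$. As before,
$\|\mu_i^2-\bar\mu_i\|\le\eps(m+E(\mu^1))$. This time \eqref{eq:total} and
\eqref{eq:emstep} also give $\|\mu^2-\bar\mu\|_R\le CK\Lambda/(m^2N)\le\eps$, so that
$\mu^2\in\mathcal S$. Since $\|\bar\mu_i-\mu_i^*\|\le\eps m$, both $E(\mu^1)$ and
$E(\mu^2)$ are at most $(E(\mu^0)+m)/4$. Now iterate \eqref{eq:induct} from $\mu^2$.
\end{proof}

\section{PROOF FOR THE LOWER BOUND}\label{sec:lower}

We steer EM into a configuration in which two estimates share one component while a
third covers two components. Bad local maxima of this type were found in \cite{Jin}.
The point here is that one EM step from $\V_m$ can commit the algorithm to such a
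configuration.

Let $J=0$ or $J\ge100$, and take $K=2J+4$ and $d=2J+2$. Denote the standard basis of
$\R^d$ by $e_1,e_2$ and $v_{a,j}$, where $a\in\{1,2\}$ and $j\in[J]$. Put $v_1=-e_1$
and $v_2=-\frac12e_1+\frac{\sqrt3}2e_2$. The centers are
\[
\mu_1^*=0,\qquad\mu_2^*=Re_1,\qquad\mu_{a+2}^*=\mu_a^*+Rv_a,\qquad
\mu_{a,j}^*=\mu_a^*+Rv_{a,j}.
\]
Every $R_i$ equals $R$, and $\mu_1^*,\mu_2^*,\mu_4^*$ form an equilateral triangle.
Components $3$ and $4$ have weight $q$, and all others have weight $p$. In the two
lemmas below, $R\to\infty$ with all other parameters fixed.

Let $\mathcal T$ be the set of $\mu$ such that:
\begin{itemize}
\item $\mu_1$ is within $R/100$ of $\mu_3^*$;
\item $\mu_2$ is within $R/100$ of $\frac12(\mu_2^*+\mu_4^*)$ or of
$\frac12(\mu_1^*+\mu_2^*)$;
\item every other estimate is within $R/100$ of its own true center.
\end{itemize}
For $\mu\in\mathcal T$, all estimates are at distance at least $0.49R$ from $\mu_1^*$.

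\begin{lemma}\label{lem:trap}
For large $R$, the population EM update maps $\mathcal T$ into itself.
\end{lemma}

\begin{proof}
Say that $\mu_2$ \emph{serves} components $1$ and $2$, that $\mu_1$ serves component
$3$, and that every other estimate serves its own component. Let $\mu\in\mathcal T$. If
$\mu_i$ serves $k$ and $\mu_j$ does not, then
\[
\|\mu_k^*-\mu_j\|-\|\mu_k^*-\mu_i\|\ge R/10 .
\]
Indeed, for $k\in\{1,2\}$ the first distance is at least $0.99R$ and the second is at
most $(\sqrt3/2+0.01)R$. For all other $k$ they are at least $0.49R$ and at most
$0.01R$. Lemma \ref{lem:bisector} gives $\E_k[w_j]=O(e^{-R^2/800})$. By the
Cauchy--Schwarz inequality, $\E_k[w_j\|X\|]=O(Re^{-R^2/1600})$. These bounds are
uniform over $\mathcal T$. Since $\pi_1=\pi_2$, they imply
$\mu_2^+=\frac12(\mu_1^*+\mu_2^*)+o(1)$.

Any other estimate $\mu_j$ serves exactly one component $k$, and
$\|\mu_j-\mu_k^*\|\le R/100$. The denominator of $w_j$ is at most $1$, so
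\[
P:=\E_k[w_j]\ge\pi_j\E_k\big[e^{-\|X-\mu_j\|^2/2}\big]
=\pi_j2^{-d/2}e^{-\|\mu_j-\mu_k^*\|^2/4}\ge\pi_j2^{-d/2}e^{-R^2/40000}.
\]
The contribution of the other components to $\E[w_j(X,\mu)(X-\mu_k^*)]$ is therefore
$o(P)$. By Lemma \ref{lem:smooth},
\[
\|\mu_j^+-\mu_k^*\|\le\sqrt{2\log(1/P)}+o(1)\le\frac R{100\sqrt2}+O(1),
\]
which is below $R/100$ for large $R$.
\end{proof}

Let $g_0,\dots,g_J$ be independent standard Gaussians, and define
\[
\psi(x)=\Pr\Big(g_0+2x>\max_{1\le j\le J}g_j\Big),\qquad
\vartheta(x)=\frac{q\Phi(-x)}{q\Phi(-x)+p\psi(x)},
\]
with $\psi\equiv1$ when $J=0$.

\begin{lemma}\label{lem:enter}
If $\vartheta(m)>0.99$, then for large $R$ there is $\mu^0\in\V_m$ with
$\mu^1\in\mathcal T$.
\end{lemma}

\begin{proof}
Put $m_1=m$. Since $\vartheta$ is continuous and vanishes at $+\infty$, there is
$m_2>m$ with $\vartheta(m_2)=1/2$. For $a\in\{1,2\}$, let $L_a=R/2-m_a$ and set
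\[
\mu_a^0=\mu_a^*+L_av_a,\qquad\mu_{a+2}^0=\mu_{a+2}^*+L_av_a,\qquad
\mu_{a,j}^0=\mu_{a,j}^*-L_av_{a,j}.
\]
Then $\mu^0\in\V_m$.

Fix $Z$ and let $X=\mu_k^*+Z$. An estimate located at $\mu_k^*+(R/2+c)u$, with
$\|u\|=1$ and $c$ fixed, has unnormalized log-weight
$-R^2/8+\frac R2(\ip Zu-c)+O(1)$. Every estimate that is not of this form is at
distance at least $\sqrt3R/2-O(1)$ from $\mu_k^*$, and its weight tends to zero. So,
for almost every $Z$, the weight concentrates on the estimate of the first kind with
the largest value of $\ip Zu-c$. Bounded convergence gives the following limits for the
expected weights.
\begin{itemize}
\item Component $a+2$ gives $\Phi(-m_a)$ to $\mu_a^0$ and the rest to $\mu^0_{a+2}$.
\item Component $a$ gives $\psi(m_a)$ to $\mu_a^0$, and splits the rest equally among
the $\mu_{a,j}^0$.
\item Component $(a,j)$ gives everything to $\mu_{a,j}^0$.
\end{itemize}
Since $\E[w_iX]=\sum_k\pi_k\E_k[w_i]\mu_k^*+O(1)$, it follows that
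\[
\mu_a^1=\mu_a^*+\vartheta(m_a)Rv_a+o(R),\qquad\mu_{a+2}^1=\mu_{a+2}^*+o(R),\qquad
\|\mu_{a,j}^1-\mu_{a,j}^*\|\le\frac R{J+1}+o(R).
\]
As $\vartheta(m_1)>0.99$ and $\vartheta(m_2)=1/2$, we get $\mu^1\in\mathcal T$ for
large $R$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
By the two lemmas, it suffices to check that $q\Phi(-m)>99p\psi(m)$. For (a), take
$J=0$ and $q=\frac12-p$. Then $q\Phi(-m)\ge0.499\cdot250p>99p$.

For (b), take $p=q=1/K$ and $J=(K-4)/2$, and let $x=\sqrt{2\log J}$. The sets $\V_m$
decrease with $m$, so it is enough to treat $m=x/3-2$, which exceeds
$\frac13\sqrt{2\log K}-3$ for large $K$. Splitting according to whether $g_0>m+4$,
\[
\psi(m)\le\Phi(-m-4)+\Phi(3m+4)^J\le e^{-8}\Phi(-m)+\exp\big(-J\Phi(2-x)\big).
\]
We have $J\Phi(2-x)\sim e^{2x-2}/(x\sqrt{2\pi})$. So for large $K$ the last term is at
most $e^{-x^2}=o(\Phi(-m))$, and $\psi(m)<\Phi(-m)/99$.
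\end{proof}

\appendix

\section{PROOFS FOR SECTION \ref{sec:pop}}\label{app:pop}

\subsection{Proof of Lemma \ref{lem:bisector}}

The triangle inequality gives $A\ge2h$, and also
\[
\tfrac12\big(\|z-\mu_j\|^2-\|z-\mu_k\|^2\big)\ge h\big(\|z-\mu_j\|+\|z-\mu_k\|\big)\ge hA .
\]
Now \eqref{eq:pointwise} follows from $w_j\le w_j/w_k$ by expanding the squares. Since
$w_j\le1$ and $h/A\le1$, we have $w_j\le w_j^{h/A}$. Therefore
\[
\E[w_j(z+Z,\mu)]\le(\pi_j/\pi_k)^{h/A}\,\E e^{h(g-h)}
\le\max(1,\pi_j/\pi_k)\,e^{-h^2/2}.
\]
This proves the lemma. \qed

\subsection{Proof of Lemma \ref{lem:smooth}}

Fix a unit vector $u$, and write $g=\ip Zu$ and $f=f(Z)$. For $x>0$, Jensen's
inequality under the density $f/P$ gives
$\exp(x\E[fg]/P)\le\E[fe^{xg}]/P\le e^{x^2/2}/P$. Optimizing over $x$ proves the first
claim.

If $P\ge e^{-h^2/2}$, then $P\sqrt{2\log(1/P)}\le Ph\le bhe^{-h^2/2}$. Otherwise the
same final bound holds because $P\sqrt{2\log(1/P)}$ increases on $(0,e^{-1/2}]$.

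For the last claim,
\[
-P\le\E[f(g^2-1)]\le(h^2-1)P+\E(g^2-h^2)_+ .
\]
Two applications of $\Phi(-x)\le e^{-x^2/2}/(x\sqrt{2\pi})$ give, for $h\ge2$,
\[
\E(g^2-h^2)_+=\int_h^\infty4x\Phi(-x)\,dx\le4\Phi(-h)\le e^{-h^2/2}.
\]
So $|\E[f(g^2-1)]|\le bh^2e^{-h^2/2}$. The matrix is symmetric and $u$ is arbitrary,
which proves the claim. \qed

\section{PROOFS FOR SECTION \ref{sec:sample}}\label{app:sample}

\subsection{Preliminaries}

We use three standard inequalities.

\emph{Gaussian concentration} \cite[Theorem 5.6]{BLM}. If $f$ is a $1$-Lipschitz
function of a standard Gaussian vector, then $\Pr(f>\E f+\sqrt{2x})\le e^{-x}$.

\emph{Bernstein's inequality} \cite[Theorem 2.10]{BLM}. Let $V_1,\dots,V_n$ be
independent and centered, with $\E|V_\ell|^q\le q!\,v/2$ for all integers $q\ge2$. Then
$\Pr(\sum_\ell V_\ell>\sqrt{2nvx}+x)\le e^{-x}$.

\emph{The Sudakov--Fernique inequality} \cite[Theorem 2.2.3]{AT}. Let $Y,Y'$ be almost
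surely bounded Gaussian processes with $\E Y_a=\E Y'_a$ and
$\E(Y_a-Y_b)^2\le\E(Y'_a-Y'_b)^2$ for all $a,b$. Then $\E\sup Y\le\E\sup Y'$.

\subsection{Proof of Lemma \ref{lem:event}}

We allow failure probability $\delta/5$ for each of the five assertions.

(i) By Chernoff's bound, $\Pr(|n_i-n\pi_i|>n\pi_i/2)\le2e^{-n\pi_i/12}\le\delta/(5K)$.
Given the labels, $\bar\mu_i\sim\mathcal N(\mu_i^*,I_d/n_i)$. Gaussian concentration
and a union bound give
\[
\|\bar\mu_i-\mu_i^*\|\le\big(\sqrt d+\sqrt{2\log(5K/\delta)}\big)/\sqrt{n_i}\le c_1\sigma_i
\qquad\text{for all } i.
\]
By \eqref{eq:small}, this is at most $\eps m$ for large $C_0$.

(ii) Condition on the labels, with all classes nonempty, and on $\bar\mu$. This fixes
the projections $P_{jk}$. Gaussian residuals are independent of the class averages.
Hence $(\zeta_\ell)$ is distributed as $\Pi\mathbf Z$, where
$\mathbf Z=(Z_1,\dots,Z_n)$ is standard Gaussian and $\Pi$ is the orthogonal projection
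that subtracts class averages. The two quantities to be bounded are $f_1(\zeta)^2$ and
$f_2(\zeta)^2$, where
\begin{align*}
f_1(z)&=\Big(\sum_\ell\big(\max_j\|P_{jy_\ell}z_\ell\|-r\big)_+^2\Big)^{1/2},\\
f_2(z)&=\sup_{\|u\|=1}\ \sup_{a\in\R^n,\,\|a\|\le1}
\Big\{\sum_\ell a_\ell\ip{z_\ell}u-r\|a\|_1\Big\}.
\end{align*}
Both functions are convex and $1$-Lipschitz. Since
$\Pi\mathbf Z=\E[\mathbf Z\mid\Pi\mathbf Z]$, Jensen's inequality gives
$\E f(\Pi\mathbf Z)\le\E f(\mathbf Z)$ for $f=f_1,f_2$. By Gaussian concentration, it
therefore suffices to show that $\E f(\mathbf Z)\le C\sqrt\Lambda$ in both cases.

Let $\chi$ be the norm of a standard Gaussian vector in $\R^6$. As $4r^2/9=m^2/4$,
\begin{equation}\label{eq:chi}
\E(\chi-r)_+^2\le e^{-4r^2/9}\,\E\big[\chi^2e^{4\chi^2/9}\big]\le Ce^{-m^2/4}.
\end{equation}
Bounding the maximum over $j$ by a sum gives $\E f_1(\mathbf Z)^2\le Cn\rho$.

For $f_2$, compare the process in its definition with
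$\ip a{\mathbf g}+\ip uZ-r\|a\|_1$, where $\mathbf g\sim\mathcal N(0,I_n)$ is
independent of $Z$. The means agree, and
\[
\|au^\top-a'u'^\top\|_F^2=\|a-a'\|^2+\ip a{a'}\|u-u'\|^2\le\|a-a'\|^2+\|u-u'\|^2 .
\]
The Sudakov--Fernique inequality and \eqref{eq:chi} give
$\E f_2(\mathbf Z)\le\sqrt d+(n\E(|g|-r)_+^2)^{1/2}\le C\sqrt\Lambda$.

(iii) Fix a unit vector $u$. Let $X$ have label $y$, write $w_i=w_i(X,\mu^*)$ and
$Y=\ip{X-\mu_i^*}u$, and put $V=(w_i-\mathbf 1\{y=i\})Y$. Since $w_i=\Pr(y=i\mid X)$,
the variable $V$ is centered. For integers $q\ge2$,
\[
\E|V|^q\le2\E[w_i(1-w_i)|Y|^q]=2\pi_i\E_i[(1-w_i)|Y|^q]
\le2\pi_i\big(\E_i[1-w_i]\big)^{1/2}\big(\E g^{2q}\big)^{1/2}.
\]
Lemma \ref{lem:bisector} and $R_{\min}\ge2m$ give
$\pi_i\E_i[1-w_i]\le Ke^{-m^2/2}\le\rho^2$. Also $\E g^{2q}=(2q-1)!!\le(q!)^2$. Hence
$\E|V|^q\le2\rho\,q!$. Now $\ip{G_i(\mu^*)}u$ is a sum of $n$ independent copies of
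$V$. Apply Bernstein's inequality with $x=d\log5+\log(5K/\delta)$, and take a union
bound over $i$ and over a $\frac12$-net of the sphere of size at most $5^d$. This gives
$\|G_i(\mu^*)\|\le C(\sqrt{n\rho D}+D)\le C\sqrt{\Lambda D}$. \qed

\subsection{Proof of Lemma \ref{lem:leak}}

We first show that for $\mu\in\V_{0.99m}$ and $j\ne k=y_\ell$,
\begin{equation}\label{eq:onepoint}
w_{\ell j}h_{jk}^2\le C\frac{\pi_j}{\pi_k}e^{-m^2/4}
+Cw_{\ell j}\big(\ip{\zeta_\ell}{u_{jk}}-0.76m\big)_+^2 .
\end{equation}
Write $h=h_{jk}\ge0.99m$. If $\ip{\zeta_\ell}{u_{jk}}\ge0.8h$, then
$\ip{\zeta_\ell}{u_{jk}}-0.76m\ge0.03h$, and the second term suffices. Otherwise, note
that $\|\mu_j-\mu_k\|\ge2h$ and
\[
\|\bar\mu_k-\mu_j\|-\|\bar\mu_k-\mu_k\|\ge2(h-\eps m)\ge2(0.99h).
\]
So \eqref{eq:pointwise} at $z=\bar\mu_k$ gives
$w_{\ell j}\le(\pi_j/\pi_k)e^{-0.38h^2}$. Since $h^2e^{-0.38h^2}\le Ce^{-m^2/4}$, this
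proves \eqref{eq:onepoint}. Summed over all $\ell$ and $j$, the first term of
\eqref{eq:onepoint} contributes at most $Ce^{-m^2/4}\sum_kn_k/\pi_k\le Cn\rho$.

(b) Only the directions $\pm u_{ik}$ with $k\ne i$ occur in $Q_i$. As $r\le0.76m$,
\eqref{eq:onepoint} and Lemma \ref{lem:event}(ii) give
\[
Q_i\le Cn\rho+C\sum_{k\ne i}\sum_\ell T_\ell(u_{ik})^2\le CK\Lambda .
\]

(a) We have $\Delta_i\le\eps m+\tau(R_i/2-(1-\eps)m)+(1-\tau)\eps R_i$. Since
$R_i\ge2m$,
\[
R_i/2-\Delta_i\ge(1-3\eps)\big(\tau m+(1-\tau)R_i/2\big)\ge0.99m .
\]
Thus $\mu\in\V_{0.99m}$. The same display shows that, for $j\ne k$,
\[
\|\mu_j-\mu_k\|\ge(R_j/2-\Delta_j)+(R_k/2-\Delta_k)\ge(1-\tau)(R_j+R_k)/3 .
\]
Write $\xi_i=\epsilon_iR_i\hat\xi_i$, with $\|\hat\xi_i\|=1$ and
$0\le\epsilon_i\le\eps$. Since $\bar\mu_i+\tau b_i\in W_i$, we can decompose
\[
u_{jk}=v+c\,\hat\xi_j-c'\hat\xi_k,\qquad v\in W_j+W_k,\quad
0\le c\le3\epsilon_j,\quad0\le c'\le3\epsilon_k .
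\]
In particular $\|v\|\le1+6\eps$. For $k=y_\ell$ it follows that
\[
\ip{\zeta_\ell}{u_{jk}}\le(1+12\eps)r+H_\ell\le0.76m+H_\ell,\qquad
H_\ell=2U_\ell+6\max_i\epsilon_iT_\ell(\hat\xi_i).
\]
The quantity $H_\ell$ does not depend on $j$, and $\sum_jw_{\ell j}=1$. Hence
\eqref{eq:onepoint} and Lemma \ref{lem:event}(ii) give
\begin{align*}
\sum_iQ_i=2\sum_\ell\sum_{j\ne y_\ell}w_{\ell j}h_{jy_\ell}^2
&\le Cn\rho+C\sum_\ell U_\ell^2+C\sum_i\epsilon_i^2\sum_\ell T_\ell(\hat\xi_i)^2\\
&\le C\Lambda(1+\|\xi\|_R^2).
\end{align*}
This proves the lemma. \qed

\subsection{Proof of Lemma \ref{lem:drift}}

We have $M_i\ge m$ and $\|\bar\mu_i-\mu_i\|\le\eps m+\Delta_i\le M_i$. For $k\ne i$,
\eqref{eq:gap} and the definition of $h_{ik}$ give
\[
R_{ik}\le\min\{R_i+4h_{ik},\,2E(\mu)+2h_{ik}\}\le2M_i+4h_{ik}.
\]
Adopt the convention $h_{ii}=m$. Then, for all $k\in[K]$,
\begin{equation}\label{eq:dist}
\|\bar\mu_k-\mu_i\|\le3M_i+4h_{ik}\le CM_ih_{ik}/m .
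\end{equation}
If $y_\ell\ne i$ then $|a_{\ell i}|=w_{\ell i}$, and otherwise
$|a_{\ell i}|=\sum_{j\ne i}w_{\ell j}$. Since every $h_{ij}\ge0.99m$,
\begin{equation}\label{eq:weighted}
\sum_\ell|a_{\ell i}|h_{iy_\ell}^2\le2Q_i,\qquad\text{and so}\qquad
\alpha_i\le CQ_i/m^2 .
\end{equation}

Now write
$G_i(\mu)=\sum_\ell a_{\ell i}(\bar\mu_{y_\ell}-\mu_i)+\sum_\ell a_{\ell i}\zeta_\ell$.
By \eqref{eq:dist} and \eqref{eq:weighted}, the first sum has norm at most
$CM_iQ_i/m^2$. For the second, let $u$ be a unit vector. Using $|a_{\ell i}|\le1$, the
Cauchy--Schwarz inequality and Lemma \ref{lem:event}(ii),
\[
\sum_\ell a_{\ell i}\ip{\zeta_\ell}u\le\sum_\ell|a_{\ell i}|(r+T_\ell(u))
\le r\alpha_i+C\sqrt{\alpha_i\Lambda}\le C\,\frac{Q_i+\sqrt{Q_i\Lambda}}m .
\]
As $M_i\ge m$, this proves \eqref{eq:drift}.

The map $G$ is the gradient of the mixture log-likelihood minus the labeled
log-likelihood, so $\nabla G$ is symmetric. For $v\in\R^{Kd}$ put
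$x_{\ell i}=\ip{X_\ell-\mu_i}{v_i}$. Direct differentiation gives
\[
v^\top\nabla G(\mu)v
=\sum_\ell\Big[\sum_iw_{\ell i}x_{\ell i}^2-\Big(\sum_iw_{\ell i}x_{\ell i}\Big)^2\Big]
-\sum_i\sum_\ell a_{\ell i}\|v_i\|^2 .
\]
The last term is at most $\max_i\alpha_i\|v\|^2$ in absolute value. Each bracket is a
variance, so it is nonnegative and at most
\[
\sum_jw_{\ell j}(x_{\ell j}-x_{\ell y_\ell})^2\le2\sum_i|a_{\ell i}|x_{\ell i}^2 .
\]
If $E(\mu)\le m$, then $M_i\le2m$. For a unit vector $u$, \eqref{eq:dist},
\eqref{eq:weighted} and Lemma \ref{lem:event}(ii) then give
\[
\sum_\ell|a_{\ell i}|\ip{X_\ell-\mu_i}u^2
\le3\sum_\ell|a_{\ell i}|\big(\|\bar\mu_{y_\ell}-\mu_i\|^2+r^2+T_\ell(u)^2\big)
\le C(Q_i+\Lambda).
\]
Applying this in the direction of each $v_i$ yields
$|v^\top\nabla G(\mu)v|\le C(\Lambda+\max_iQ_i)\|v\|^2$. \qed

\section{PROOFS FOR THE GRADIENT EM ALGORITHM}

\begin{proof}[Proof of Theorem \ref{thm:popgrad}]
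Take $h=\sqrt{m^2-1}$ and $\omega\le1/(10m^2)$ as in the proof of Theorem
\ref{thm:pop}, and let $\mu\in\V_h$. The update satisfies
\[
\mu_i^+-\mu_i^*=(1-s\pi_i)(\mu_i-\mu_i^*)
+s\Big\{\E[w_i(X,\mu)(X-\mu_i^*)]-\big(\E[w_i(X,\mu)]-\pi_i\big)(\mu_i-\mu_i^*)\Big\}.
\]
By Proposition \ref{prop:pop}, the term in braces has norm at most
$\omega\pi_i\min\{(4m^2+1)E(\mu),\frac52R_i\}$. Since $s\pi_i\le1$,
\[
\|\mu_i^+-\mu_i^*\|\le(1-s\pi_i)\Delta_i
+s\pi_i\min\Big\{\frac{E(\mu)}2,\ \frac{R_i}{4m^2}\Big\}.
\]
Thus $E(\mu^+)\le(1-s\pmin/2)E(\mu)$. By \eqref{eq:room}, also $\mu^+\in\V_h$, so the
argument can be iterated.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:samplegrad}]
We work on the event of Lemma \ref{lem:event}. The update can be written as
\begin{equation}\label{eq:gradstep}
\mu_i^+-\bar\mu_i=\Big(1-\frac{sn_i}n\Big)(\mu_i-\bar\mu_i)+\frac snG_i(\mu).
\end{equation}
Since $s\pi_i\le1$ and $\pi_i/2\le n_i/n\le3\pi_i/2$, we have
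$|1-sn_i/n|\le1-s\pi_i/2\le\gamma_0$, where $\gamma_0=1-s\pmin/2$.

Let $\mu\in\mathcal S$. Both $\mathcal B$ and $\mathcal C$ are stable under multiplying
each block by its own scalar in $[-1,1]$, and hence so is $\mathcal S-\bar\mu$. The
first terms in \eqref{eq:gradstep} therefore form a vector in
$\gamma_0(\mathcal S-\bar\mu)$. By Proposition \ref{prop:sample},
$\|\frac snG(\mu)\|_R\le\eta s\pmin\le(1-\gamma_0)\eps$, so the second terms form a
vector in $(1-\gamma_0)\mathcal C$. By convexity $\mu^+\in\mathcal S$, and all iterates
lie in $\mathcal S$.

By \eqref{eq:gradstep} and Proposition \ref{prop:sample},
\[
\|\mu_i^+-\mu_i^*\|\le(1-s\pi_i/2)\Delta_i+\tfrac32s\pi_ic_1\sigma_i
+\eta s\pmin(E(\mu)+\sigma).
\]
Suppose that $\Delta_j\le x+4c_1\sigma_j$ for all $j$, with $x\ge0$. Using
$\pmin\sigma\le\pi_i\sigma_i$, the right-hand side is at most
\[
\big(1-(\tfrac12-\eta)s\pmin\big)x+4c_1\sigma_i
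+s\pi_ic_1\sigma_i\big(-2+\tfrac32+5\eta\big)\le\gamma x+4c_1\sigma_i .
\]
Induction from $x=E(\mu^0)$ proves the theorem with $C_1=4c_1$.
\end{proof}

\end{document}
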